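\documentclass[final,letterpaper]{siamltex1213}
\usepackage{amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bbS}{\mathbb S^2}
\newcommand{\bE}{\mathbf E}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bp}{\mathbf p}
\newcommand{\bff}{\mathbf f}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pa}{\partial}
\newcommand{\eps}{\varepsilon}

\title{Optimal resolution for inverse electromagnetic source problems with multi-frequency sparse far field data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a current source in three dimensions can be recovered from multi-frequency electric far field patterns at $N$ observation directions. The source has an unknown constant polarization and an unknown amplitude, which is of class $C^r$ on either side of an unknown surface of class $C^s$. We construct one sequence of directions whose first $N$ terms determine every such source, stably, up to an $L^1$ error $O(N^{-s}+N^{-r/2})$. For arbitrary convex supports the same holds with $s=2$. No choice of $N$ directions does better by more than a logarithmic factor, even with exact data at all frequencies. Thus the boundary of a source is resolved at the scale $1/N$, although its interior is resolved only at the scale $N^{-1/2}$. For a known constant current, the rate $N^{-s}$ is attained by a convex scheme which uses no information on the shape. Random directions almost attain it for smooth, positively curved supports. The results carry over to phaseless data with a reference dipole.

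\vspace{.2in}{\bf Keywords:} Electromagnetic source scattering, sparse far field data, resolution, stability, convex bodies, phaseless data.

\vspace{.2in}{\bf AMS subject classifications:} 35R30, 78A46, 44A12, 52A15
\end{abstract}

\section{Introduction}
We study the recovery of an electric current from the field that it radiates, a problem which occurs in antenna design and in biomedical imaging. One frequency is not enough, because some currents do not radiate. With a band of frequencies and sensors all around the source, there are stability estimates \cite{BLZ} and reconstruction formulas \cite{LS2,WSGLL}.

In practice there are only finitely many sensors. Under a nondegeneracy condition, broadband acoustic data at one observation direction determine the smallest strip normal to that direction which contains the source \cite{AHLS,GS,SK}. Ji and Liu \cite{JL} proved this for the Maxwell system, with phased and with phaseless data, and asked what finitely many directions reveal. Strips cannot be the whole answer. An intersection of $N$ strips is convex, and it approximates the volume of a ball only to order $1/N$. Yet the experiments in \cite{JL} recover an L-shaped source from twenty directions.

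Exact uniqueness is known for objects with finitely many parameters, such as point sources \cite{DDP,JL2} and unions of polygons and annuli in the plane \cite{LS}. The data are equivalent to Radon transforms, so geometric tomography also applies. Four suitable directions determine every planar convex body \cite{GM}, and a convex polytope is determined by a few directions depending on it \cite{GG}. For general functions one can only ask for resolution. In three dimensions, $N$ directions resolve details of size $N^{-1/2}$; see \cite{Logan,Natterer} and the dual results on ridge functions in \cite{Maiorov,Petrushev}. Compressed sensing gives guarantees in the plane with a number of angles proportional, up to logarithms, to the sparsity \cite{AFST}. These results leave open the following question: {\em How accurately do $N$ well placed sensors determine the shape of an extended source in space?}

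We show that the answer is $N^{-s}$ in volume for boundaries of class $C^s$, and $N^{-2}$ for convex bodies, up to logarithms in the lower bound. Here the unknown amplitude is of class $C^{2s}$. For amplitudes of class $C^r$, the optimal $L^1$ rate for the source is $N^{-\min(s,r/2)}$ (Theorems \ref{upper} and \ref{lower}). Hence the number of sensors needed to see a boundary at the scale $h$ is of order $1/h$, and not $1/h^2$. To our knowledge, this is the first sharp rate in the number of observation directions for an infinite dimensional class of supports in three dimensions.

The reason is that a surface is locally a graph, and its height is tested by functions $\eta(z)g(y)$ which oscillate in only two variables. Such functions can be synthesized from a few slightly tilted X-ray projections, as in tomosynthesis. Each projection needs only one great circle of sensors, by the classical planar sampling theory \cite{Logan,Natterer}. Conversely, any $N$ sensors leave a thin band around some great circle empty, and they cannot detect a small rotation of a fluted column perpendicular to that circle. To make this failure exact we use a product of convolution factors, one for each direction, as in the switching components of Lorentz \cite{Lorentz}. The analysis of the convex scheme is a quantitative form of the additivity argument of \cite{FLRS}.

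Section \ref{setting} formulates the problems. Section \ref{sampling} constructs the directions and proves the basic inequality. The upper and lower bounds are proved in sections \ref{sec-upper} and \ref{sec-lower}. Section \ref{sec-scheme} treats the convex scheme, random directions and phaseless data.

\section{Electromagnetic source scattering problems}\label{setting}
We first fix notation. The open ball of radius $R$ about the origin is $B_R$, the unit sphere is $\bbS$, and $\|\cdot\|_q$ is the $L^q$ norm. Dot and cross products are bilinear, and $\hat f(\xi)=\int e^{-i\xi\cdot x}f(x)dx$. For $t=m+\alpha$ with an integer $m\ge0$ and $0<\alpha\le1$, we write $C^t$ for $C^{m,\alpha}$. In particular, $C^1$ means Lipschitz. Dyadic numbers are $1,2,4,\dots$. The letter $A$ denotes an arbitrarily large exponent, on which the positive constants $c,C$ may depend.

Fix an even $\varphi\in C_c^\infty(-2,2)$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-1,1]$. Let $S_\lambda$ be the Fourier multiplier $\varphi(|\xi|/\lambda)$, in any dimension, and let $P_\lambda=S_\lambda-S_{\lambda/2}$. Then
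\begin{equation}\label{jackson}
\|P_\lambda g\|_\infty+\|g-S_\lambda g\|_\infty\le C\lambda^{-t}\|g\|_{C^t}.
\end{equation}

We take the permittivity and the permeability equal to one. A bounded current $\bJ$ supported in $\overline{B_1}$ generates the radiating solution of $\curl\curl\bE-k^2\bE=ik\bJ$. Its electric far field pattern is \cite{JL}
\begin{equation}\label{far}
\bE^\infty(\theta,k;\bJ)=ik(\mathbb I-\theta\theta^{\rm T})\hat\bJ(k\theta),\qquad\theta\in\bbS.
\end{equation}
It is measured for $k\in K=(k_{min},k_{max})$, where $k_{min}>0$ is fixed. By analyticity, exact data on $K$ determine the data for all $k$.

Fix $s>1$ and a sufficiently large $M$. Let $\mathcal D$ be one of the following two classes.
\begin{itemize}
\item[(S)] The nonempty sets $D=\{x\in B_2:G(x)<0\}\subset B_1$, where $\|G\|_{C^s(B_2)}\le M$ and $|G|+|\nabla G|\ge1/M$. Their topology is not restricted.
\item[(C)] The open convex sets $D\subset B_1$ containing a ball of radius $1/M$. In this case we put $s=2$.
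\end{itemize}
In both classes, for $x\in\pa D$ and $0<h<c$, the ball $B(x,h)$ contains a ball of radius $ch$ inside $D$ and another outside $D$. Also, an $h$-separated subset of $\pa D$ has at most $Ch^{-2}$ points.

Fix $r>2$ with $r\ge s$. Let $\mathcal J$ consist of the sources
\begin{equation}\label{class}
\bJ=\bp\rho,\qquad \rho=a\chi_D+b(1-\chi_D),
\end{equation}
where $D\in\mathcal D$, $\bp\in\C^3$, $|\bp|=1$, and the complex functions $a,b$ satisfy
\[
\|a\|_{C^r},\|b\|_{C^r}\le M,\qquad |a|\ge\tfrac23\ \mbox{in }D,\qquad |b|\le\tfrac13,\qquad \operatorname{supp}b\subset\overline{B_1}.
\]
These are the cartoon-like functions of imaging theory; compare \cite{KLL}. All of $\bp,a,b,D$ are unknown. If the background $b$ vanishes, $\overline D$ is the source support. We call the source {\em homogeneous} if $a=1$ and $b=0$. Put
\[
\gamma:=\min\{s,r/2\}.
\]
We consider three problems.
\begin{itemize}
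\item {\bf IP1:} {\em How accurately can $\bJ\in\mathcal J$ be determined from $\bE^\infty(\theta,k;\bJ)$, $k\in K$, at $N$ directions, and where should these be placed?}
\item {\bf IP2:} {\em Can a homogeneous source be reconstructed with this accuracy without using a priori information on its shape?}
\item {\bf IP3:} {\em What changes if only intensities are measured?}
\end{itemize}

\section{Observation directions and a sampling inequality}\label{sampling}
Fix orthonormal frames $(v_{m,1},v_{m,2},e_m)$, $m=1,2,\dots$, such that the vectors $e_m$ are dense in $\bbS$. For an integer $n\ge1$, let $\Sigma_n$ consist of the following directions.
\begin{itemize}
\item[(i)] For each dyadic $L\le\sqrt n$, take the nodes of the product Gauss rule with $L$ Gauss--Legendre latitudes and $2L$ equally spaced longitudes. This rule has positive weights and is exact for polynomials of degree less than $2L$.
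\item[(ii)] For each $m\ge1$, $\ell\in\{1,2\}$, dyadic $\lambda$ and integer $j$ with
\begin{equation}\label{adm}
1+|j|\le2^{-m}(n/\lambda)^{1/2},
\end{equation}
take $132\lambda$ equally spaced points, chosen independently of $n$, on the great circle orthogonal to $e_m-(j/\lambda)v_{m,\ell}$.
\end{itemize}
The sets $\Sigma_n$ increase with $n$, satisfy $\Sigma_n=-\Sigma_n$, and have dense union. Summing geometric series gives
\[
\#\Sigma_n\le3n+528\sum_{m\ge1}2^{-m}\sum_{\lambda\le n}(n\lambda)^{1/2}\le C_0n
\]
with an absolute constant $C_0\ge8$. Enumerate their union so that each $\Sigma_n$ is an initial segment, and let $\Theta_N$ be the set of the first $N$ terms. From now on
\[
n:=\lfloor N/C_0\rfloor,\qquad\mu:=\sqrt n/66,
\]
so that $\Sigma_n\subset\Theta_N$. The directions do not depend on $s$, $r$ or $M$. We measure data by
\[
\Delta_N(\bff):=\max_{\theta\in\Theta_N}\|\bE^\infty(\theta,\cdot\,;\bff)\|_{L^2(K)}.
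\]

Part (a) below is the classical resolution $N^{-1/2}$. Part (b) gives the resolution $1/N$ in two variables, with a fixed localization in the third.

\begin{theorem}\label{key}
Let $k_{max}\ge N$ and $|\bp|=1$. Let the vector field $\bff$ and the scalar function $f$ be bounded and supported in $\overline{B_1}$, and put $\delta=\Delta_N(\bff)+\|\bff-\bp f\|_2$. Then the following estimates hold for large $N$.

{\rm(a)} $\|S_\mu f\|_1\le C(N\delta+N^{-A}\|f\|_1)$.

{\rm(b)} Suppose $|e_m\cdot\bp|\ge c_0>0$, and let $(y,z)\in\R^2\times\R$ be the coordinates in the $m$th frame. For $\eta\in C_c^\infty(\R)$, $t\ge1$ and $g\in C^t(\R^2)$,
\begin{equation}\label{keyineq}
\Big|\int f(x)\eta(z)g(y)dx\Big|\le C\big(N\delta\|g\|_\infty+N^{-t}\|g\|_{C^t}\|f\|_1\big).
\end{equation}
The constants and the threshold for $N$ depend only on $k_{min},A,m,c_0,\eta,t$.
\end{theorem}

\begin{proof}
Put $\delta_*=\delta+N^{-A}\|f\|_1$, and note that $\|\bff\|_1\le\|f\|_1+C\delta$. We shall use the bound
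\begin{equation}\label{taylor}
\Big|e^{iu}-\sum_{l<L}\frac{(iu)^l}{l!}\Big|\le\Big(\frac{e|u|}{L}\Big)^L\le2^{-L},\qquad u\in\R,\quad |u|\le\frac{2L}{11}.
\end{equation}

{\em Step 1. The missing low frequencies.} Let $\theta\in\Sigma_n$, and let $\mathbf h(k)$ be the right side of \eqref{far} for $\bff$, with $k\in\R$. Then $|\mathbf h(k)|\le|k|\|\bff\|_1$ and $\mathbf h(-k)=-\bE^\infty(-\theta,k;\bff)$. Let $W$ be the Fourier transform of a test function, chosen with no zero on $[-k_{min},k_{min}]$. Then $W\mathbf h$ is the Fourier transform of a function supported in a fixed interval.

On such transforms, restriction to $[-k_{min},k_{min}]$ is compact in $L^2$. By analyticity it has norm less than one. Hence
\[
\|W\mathbf h\|_2\le C\|W\mathbf h\|_{L^2(|k|>k_{min})}\le C\delta_*,
\]
where we used the data for $|k|<N$ and the decay of $W$ for $|k|\ge N$. Therefore
\begin{equation}\label{low}
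\|\bE^\infty(\theta,\cdot\,;\bff)\|_{L^2(0,N)}\le C\delta_*,\qquad\theta\in\Sigma_n.
\end{equation}

{\em Step 2. Proof of {\rm(a)}.} Fourier inversion gives
\[
\curl S_\mu\bff(x)=\frac1{8\pi^3}\int_0^{2\mu}\varphi(k/\mu)k^2\int_{\bbS}\theta\times\bE^\infty(\theta,k;\bff)e^{ik\theta\cdot x}d\theta\,dk.
\]
The inner integrand equals $ik\int\theta\times\bff(x')e^{ik\theta\cdot(x-x')}dx'$. For $|x|\le2$ the phase is at most $6\mu$ in modulus. The largest rule in (i) has $L\ge33\mu$. By \eqref{taylor}, replacing the integral over $\bbS$ by this rule causes an error $O(N^{-A}\|\bff\|_1)$.

Each node contributes its weight times a function of $\theta\cdot x$. By \eqref{low} and the one dimensional Plancherel theorem, this function has $L^2(B_2)$ norm at most $C\mu^2\delta_*$. Since $\|\curl S_\mu(\bff-\bp f)\|_2\le2\mu\delta$, we get
\[
\|\nabla S_\mu f\times\bp\|_{L^2(B_2)}\le CN\delta_*.
\]

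One of $\Re\bp,\Im\bp$ has length at least $1/\sqrt2$. If $v$ is a real unit vector orthogonal to it, then $|\xi\cdot v|\le\sqrt2|\xi\times\bp|$ for $\xi\in\R^3$. The Poincar\'e inequality along $v$ thus gives $\|u\|_2\le C\|\nabla u\times\bp\|_2$ for $u\in C_c^\infty(B_2)$. Apply this to $S_\mu f$ times a cutoff equal to one on $B_{3/2}$. Outside $B_{3/2}$, the function $S_\mu f$ is $O(N^{-A}\|f\|_1)$ in $L^1\cap L^\infty$. As $A$ is arbitrary, (a) follows.

{\em Step 3. One great circle.} Let $n^{2/5}<\lambda\le n$, and suppose that $\Sigma_n$ contains $132\lambda$ equally spaced points orthogonal to a unit vector $w$. Define
\[
X(x)=\int_\R w\cdot\bff(x+\tau w)d\tau,\qquad x\in w^\perp.
\]
For $\theta\perp w$ we have $ik\hat X(k\theta)=w\cdot\bE^\infty(\theta,k;\bff)$, so
\[
S_{4\lambda}X(x)=\frac1{4\pi^2i}\int_0^{8\lambda}\varphi\Big(\frac k{4\lambda}\Big)\int_{\bbS\cap w^\perp}w\cdot\bE^\infty(\theta,k;\bff)e^{ik\theta\cdot x}d\theta\,dk.
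\]
Argue as in Step 2, with the trapezoidal rule. For $|x|\le2$ the phase is at most $24\lambda$, and \eqref{taylor} applies with $L=132\lambda$. For $|x|>2$ use the decay of the kernel of $S_{4\lambda}$. This gives $\|S_{4\lambda}X\|_1\le C\delta_*$.

Suppose that $H$ is bounded, is constant along $w$, and has spectrum in $B_{4\lambda}$. Then $\int(w\cdot\bff)H=\int_{w^\perp}(S_{4\lambda}X)H$, and so
\begin{equation}\label{xray}
|w\cdot\bp|\,\Big|\int fH\Big|\le C\delta_*\|H\|_\infty.
\end{equation}

{\em Step 4. Proof of {\rm(b)}.} Only $|z|\le1$ matters, so we may assume that $\eta$ is supported in $|z|\le21/20$. Let $\lambda_0$ be the largest dyadic number not exceeding $n^{2/5}$, and write $g=S_{\lambda_0}g+\sum_{\lambda>\lambda_0}P_\lambda g$.

Since $\lambda_0=o(\mu)$ and $\hat\eta$ decays rapidly, $F=\eta(z)S_{\lambda_0}g(y)$ satisfies $\|F-S_\mu F\|_\infty\le CN^{-A}\|g\|_\infty$. By (a), its contribution obeys \eqref{keyineq}.

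For the other terms choose $\beta_1,\beta_2\in C_c^\infty(\R^2)$ such that $\beta_1+\beta_2=1$ near $\{1/2\le|\sigma|\le2\}$ and $\beta_\ell$ is supported in $\{|\sigma|<3,\ |\sigma_\ell|>1/4\}$. There $2\pi/|\sigma_\ell|>41/20$, and Poisson summation gives
\[
\beta_\ell(\sigma)\eta(z)=\sum_{j\in\mathbb Z}\beta_{\ell j}(\sigma)e^{ij\sigma_\ell z}\quad(|z|\le1),\qquad
\beta_{\ell j}(\sigma):=\frac{|\sigma_\ell|}{2\pi}\beta_\ell(\sigma)\hat\eta(j\sigma_\ell).
\]
Every derivative of $\beta_{\ell j}$ decays rapidly in $j$. Let $g_{\lambda\ell j}$ be obtained from $P_\lambda g$ by the multiplier $\beta_{\ell j}(\xi/\lambda)$, and let $\iota_1,\iota_2$ be the standard basis of $\R^2$. Then, for $|z|\le1$,
\begin{gather*}
\eta(z)P_\lambda g(y)=\sum_{\ell,j}g_{\lambda\ell j}\Big(y+\frac{jz}\lambda\iota_\ell\Big),\\
\|g_{\lambda\ell j}\|_\infty\le C(1+|j|)^{-2t-3}\|P_\lambda g\|_\infty.
\end{gather*}
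The term with indices $\ell,j$ is constant along $e_m-(j/\lambda)v_{m,\ell}$.

If \eqref{adm} holds, then $\lambda\le n$ and $|j|/\lambda\le n^{-1/10}$. For large $N$, estimate \eqref{xray} therefore applies with $|w\cdot\bp|\ge c_0/2$. All such terms together contribute at most $C\delta_*\|g\|_\infty\log N$. By \eqref{jackson}, the terms for which \eqref{adm} fails contribute at most
\[
C\|f\|_1\|g\|_{C^t}\sum_\lambda\lambda^{-t}\min\{1,\lambda/n\}^{t+1}\le CN^{-t}\|g\|_{C^t}\|f\|_1.
\]
Taking $A>t$ completes the proof.
\end{proof}

\section{Resolution and stability for IP1}\label{sec-upper}
We can now prove the main estimate.

\begin{theorem}\label{upper}
There is a constant $C=C(s,r,M,k_{min})$ such that, for all $N\ge1$, $k_{max}\ge N$ and $\bJ_1,\bJ_2\in\mathcal J$,
\begin{equation}\label{main}
\tfrac13|D_1\triangle D_2|\le\|\bJ_1-\bJ_2\|_1\le C\big(N^{-\gamma}+N\Delta_N(\bJ_1-\bJ_2)\big).
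\end{equation}
In particular, if the far field patterns agree on $\Theta_N$ for $k$ in any open interval, then $\|\bJ_1-\bJ_2\|_1\le CN^{-\gamma}$.
\end{theorem}

\begin{proof}
The first inequality follows from the bounds on $|a|$ and $|b|$. Suppose that the second fails. Then there is a sequence of examples, whose index we omit, such that $\bff=\bJ_1-\bJ_2$ and $\Delta=\Delta_N(\bff)$ satisfy
\[
N^{-\gamma}+N\Delta=o(\|\bff\|_1).
\]
In particular $N\to\infty$. The functions $\rho$ in \eqref{class} lie in a compact subset of $L^1\setminus\{0\}$. We pass to subsequences freely.

{\em Step 1. The polarization.} By \eqref{far},
\[
\bp_2\cdot\big(\theta\times\bE^\infty(\theta,k;\bff)\big)=ik\hat\rho_1(k\theta)\,\theta\cdot(\bp_1\times\bp_2).
\]
The limit of $\rho_1$ has a nonzero entire Fourier transform. Our dense sequence contains three linearly independent directions along which this transform is not identically zero. Using them, with $k_{min}<k<k_{min}+1$, we get $|\bp_1\times\bp_2|\le C\Delta$.

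Recall that $|\bp_1\times\bp_2|^2=1-|\bp_1\cdot\overline{\bp_2}|^2$. After moving a unimodular factor from $\bp_2$ to $\rho_2$, we may therefore assume $|\bp_1-\bp_2|\le C\Delta$. Theorem \ref{key} now applies with $\bp=\bp_1$, $f=\rho_1-\rho_2$ and $\delta\le C\Delta$. With $E:=\|f\|_1>0$ we have
\begin{equation}\label{small}
N^{-\gamma}+N\delta=o(E),\qquad\|S_\mu f\|_1=o(E).
\end{equation}

Compactness gives $\|f-S_\mu f\|_1\to0$. Hence $E\to0$, and $|D_1\triangle D_2|\le3E\to0$. So $D_1$ and $D_2$ tend to the same set $D_*$. In case (S) the defining functions converge uniformly with their gradients, and in case (C) the sets converge in the Hausdorff metric. We may also assume that $\bp_1\to\bp_*$ and that $a_1-b_1$ converges locally uniformly. Write
\begin{equation}\label{split}
\begin{split}
f&=(a_1-b_1)(\chi_{D_1}-\chi_{D_2})+f_{\rm reg},\\
f_{\rm reg}&:=(a_1-a_2)\chi_{D_2}+(b_1-b_2)(1-\chi_{D_2}).
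\end{split}
\end{equation}
We show that both terms of $f$ are $o(E)$ in $L^1$, which is a contradiction.

{\em Step 2. The amplitudes.} Let $d$ be the supremum of $\dist(x,\pa D_2)$ over $D_1\triangle D_2$, with $d=0$ if this set is empty. For $x\in D_1\triangle D_2$, the ball of radius $\dist(x,\pa D_2)$ about $x$ lies on one side of $\pa D_2$. A fixed fraction of it lies on the same side of $\pa D_1$ as $x$. Therefore $d^3\le CE$.

Fix $\eps>0$. By truncating the kernel of $S_1$ and correcting finitely many moments, we find a kernel within $\eps$ of it in $L^1$ which is supported in some $B_R$ and reproduces polynomials of degree at most $r$. Put
\[
h=d+R/\mu,\qquad\Omega=\{x\in B_2:\dist(x,\pa D_2)>2h\}.
\]
For $x\in\Omega$, the function $f$ equals $a_1-a_2$ on all of $B(x,h)$, or equals $b_1-b_2$ there. Convolving with the new kernel at the scale $1/\mu$, and using \eqref{small}, gives
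\[
\|f\|_{L^1(\Omega)}\le C_\eps\mu^{-r}+\eps E+\|S_\mu f\|_1=(\eps+o(1))E.
\]

Take a maximal $h$-separated set $\{x_i\}\subset\pa D_2$. For a fixed $C_1\ge3$, each ball $B^i=B(x_i,C_1h)$ contains a ball of radius $h$ in $\Omega\cap D_2$ and another in $\Omega\setminus D_2$. If $B'$ is either of these, Taylor's formula and the equivalence of norms on polynomials give
\[
\|u\|_{L^1(B^i)}\le C\|u\|_{L^1(B')}+Ch^{r+3}\|u\|_{C^r}.
\]
Apply this to $a_1-a_2$ and to $b_1-b_2$, respectively. The $O(h^{-2})$ balls $B^i$ cover $B_2\setminus\Omega$ with bounded overlap, so
\[
\|f_{\rm reg}\|_1\le C\|f\|_{L^1(\Omega)}+Ch^{r+1},
\]
with $C$ independent of $\eps$. Since $r>2$, we have $h^{r+1}\le CE^{(r+1)/3}+C_\eps\mu^{-r}=o(E)$. As $\eps$ is arbitrary, $\|f_{\rm reg}\|_1=o(E)$.

{\em Step 3. The boundary.} Let $x_0\in\pa D_*$. Choose $m$ such that $e_m\cdot\bp_*\ne0$ and $e_m$ points strictly outward at $x_0$. In case (C) this means that $x_0-\tau e_m\in D_*$ for some $\tau>0$. Write $x_0=(y_0,z_0)$ in the $m$th frame. There is a fixed cylinder
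\[
Z=\{|y-y_0|<3\alpha,\ |z-z_0|<2\beta\}
\]
in which, eventually, $D_i$ is given by $z<u_i(y)$ with $|u_i-z_0|<\beta/2$. The $u_i$ are bounded in $C^s$ in case (S). They are concave and uniformly Lipschitz in case (C). We take $Z$ so small that $a_1-b_1$ stays within $1/6$ of a constant of modulus at least $1/3$. Then
\[
V(y):=\int_{u_2(y)}^{u_1(y)}(a_1-b_1)(y,z)dz\qquad\mbox{satisfies}\qquad|V|\ge\tfrac16|u_1-u_2|.
\]

Take a smooth cutoff $\psi(y)\eta(z)$ supported in $Z$, with $\psi=1$ for $|y-y_0|\le2\alpha$ and $\eta=1$ for $|z-z_0|\le\beta$. In case (S), $\psi V$ is bounded in $C^s$. In case (C), its second derivatives are measures of bounded total mass. In both cases
\[
\|\psi V-S_\lambda(\psi V)\|_1\le C\lambda^{-s}.
\]

Let $g_0=\overline V/|V|$ where $|y-y_0|<\alpha$ and $V\ne0$, and let $g_0=0$ elsewhere. For fixed $\eps>0$ put $g=S_{\eps N}g_0$. Then $\|g\|_\infty\le C$, eventually $\|g\|_{C^1}\le C\eps N$, and $\|(1-\psi)g\|_\infty\to0$. Hence
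\begin{align*}
\int_{|y-y_0|<\alpha}|V|dy&=\int g\psi V\,dy+O((\eps N)^{-s})\\
&=\int(f-f_{\rm reg})\eta\psi g\,dx+o(E)=\int f\eta g\,dx+o(E).
\end{align*}
By \eqref{keyineq} with $t=1$ and by \eqref{small}, this is at most $C\eps E+o(E)$, with $C$ independent of $\eps$.

Thus the part of $D_1\triangle D_2$ in $Z'=\{|y-y_0|<\alpha,\ |z-z_0|<\beta\}$ has volume $o(E)$. Finitely many such $Z'$ cover $\pa D_*$, and eventually they cover $D_1\triangle D_2$. So $|D_1\triangle D_2|=o(E)$, and \eqref{split} gives $E=o(E)$. This contradiction proves \eqref{main}. The last assertion follows by analyticity in $k$.
\end{proof}

\begin{remark}
We note two consequences.
\begin{itemize}
\item Two convex bodies of class {\rm(C)} whose plane sections normal to $\Theta_N$ have equal areas differ in volume by at most $CN^{-2}$, in the sense of symmetric difference.
\item Since the sets $\Theta_N$ are nested, we may use \eqref{main} with any smaller $N$. This gives the H\"older bound $C(N^{-\gamma}+\Delta_N^{\gamma/(\gamma+1)})$.
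\end{itemize}
\end{remark}

\section{Non-uniqueness and optimality for IP1}\label{sec-lower}
The next theorem shows that neither other directions nor higher frequencies can improve the exponent $\gamma$.

\begin{theorem}\label{lower}
Let $A>0$ and $|\bp|=1$. For all large $N$ and every set $\Theta=\{\theta_1,\dots,\theta_N\}\subset\bbS$ the following hold, with constants independent of $\Theta$.

{\rm(a)} There are congruent smooth bodies $D_\pm\in\mathcal D$ and $b\in C_c^\infty(B_1)$ with
\[
|D_+\triangle D_-|\ge c(N\log^3N)^{-s},\qquad\|b\|_{C^r}\le N^{-A},
\]
such that $\bp\chi_{D_+}$ and $\bp(\chi_{D_-}+b)$ have equal far field patterns on $\Theta$ for all $k>0$.

{\rm(b)} There are $\bJ_1,\bJ_2\in\mathcal J$ with the same support and equal far field patterns on $\Theta$ for all $k>0$, such that $\|\bJ_1-\bJ_2\|_1\ge c(N^{1/2}\log^2N)^{-r}$.
\end{theorem}

We use Gevrey functions, that is, functions whose derivatives of order $m$ are bounded by $C^{m+1}m!^2$. There are nonnegative ones with arbitrarily small support. Those with compact support have Fourier transforms $O(e^{-c|\xi|^{1/2}})$. The class is preserved, with uniform constants, by products, compositions and inversion of functions whose derivative is bounded away from zero \cite{Komatsu}.

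\begin{proof}
{\em Step 1. An axis.} For a uniformly random $e\in\bbS$, each $t_j=|\theta_j\cdot e|$ is uniform on $[0,1]$. The probability that some $t_j<1/(4N)$ is at most $1/4$. Moreover, $\sum_j\min\{4N,1/t_j\}$ has mean $N(1+\log4N)$. By Markov's inequality we can fix $e$ with
\begin{equation}\label{axis}
\sum_{j=1}^N\frac1{t_j}\le T:=2N(1+\log4N).
\end{equation}
Use cylindrical coordinates $(\varrho,\phi,z)$ about $e$, and write $\xi=(\xi',\xi_3)$ with $\xi_3=\xi\cdot e$.

{\em Step 2. Two fluted columns.} Put $\lambda=\lceil C_2T\log^2N\rceil$ and $\tau=c_1\lambda^{-s}$, where $C_2$ is large and $c_1$ is small. Fix a nonzero real Gevrey function $\psi$ supported in $(-1/8,1/8)$. Fix a real $\beta\in C_c^\infty(0,1)$ equal to one on $[1/8,1/2]$. Let $\omega$ be smooth, even and convex, with $\omega=0$ on $[-1/8,1/8]$ and $\omega(1/4)=1$. Define $D_\pm=\{G_\pm<0\}\subset B_{1/2}$, where
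\[
G_\pm=\varrho^2+\lambda^{-2}z^2+\omega(z)-\tfrac1{16}\mp\tau\beta(\varrho)\psi(z)\cos\lambda\phi.
\]
These functions are bounded in $C^s(B_2)$. They converge with their gradients to $\varrho^2+\omega(z)-1/16$, for which $0$ is a regular value. So $D_\pm$ belong to the class (S).

If $s=2$, the Hessian of the last term, on a vector $(v',v_3)$, is at most $Cc_1(|v'|^2+\lambda^{-2}v_3^2)$ in modulus. Then $G_\pm$ are convex, and $D_\pm$ belong to the class (C).

The bodies differ only for $|z|<1/8$. There they are given by $\varrho<R_{\pm1}$, where
\[
R_t(z,\phi)=\big(\tfrac1{16}-\lambda^{-2}z^2+t\tau\psi(z)\cos\lambda\phi\big)^{1/2}.
\]
It follows that $|D_+\triangle D_-|=4\tau\|\psi\|_1\ge c(N\log^3N)^{-s}$.

{\em Step 3. The Fourier transform of $f_0=\chi_{D_+}-\chi_{D_-}$.} Rotation by $\pi/\lambda$ interchanges $D_+$ and $D_-$. So $f_0$ contains only angular frequencies which are odd multiples of $\lambda$, and it is orthogonal to all polynomials of degree less than $\lambda$. By \eqref{taylor},
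\begin{equation}\label{f0low}
|\hat f_0(\xi)|\le2^{-\lambda},\qquad|\xi|\le\lambda/3.
\end{equation}
Next, the substitution $\varrho=R_t$ gives
\[
\hat f_0(\xi)=\frac\tau2\int_{-1}^1\int_0^{2\pi}\cos\lambda\phi\int\psi(z)e^{-i(\xi_3z+R_t\,\xi'\cdot(\cos\phi,\sin\phi))}dz\,d\phi\,dt.
\]
Suppose $|\xi_3|\ge|\xi|/(2T)$. Up to a term independent of $z$, the phase is $\xi_3(z+\kappa(R_t-1/4))$ with $|\kappa|\le2T$. As a function of $z$, the term $\kappa(R_t-1/4)$ is $O(T\lambda^{-2}+T\lambda^{-s})=o(1)$ in a fixed Gevrey norm, uniformly in $t$ and $\phi$. Taking $z+\kappa(R_t-1/4)$ as the new variable, we obtain
\begin{equation}\label{f0high}
|\hat f_0(\xi)|\le Ce^{-c(|\xi|/T)^{1/2}},\qquad|\xi_3|\ge|\xi|/(2T).
\end{equation}

{\em Step 4. Exact equality of the data.} Take a radial Gevrey probability density on $\R^2$ supported in the disc of radius $1/2$, and convolve it with itself. Dilate the result to the radius $\eps_j=1/(4Tt_j)$ and place it in the plane $\theta_j^\perp$. This gives a probability measure $\nu_j$ with
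\[
0\le\hat\nu_j\le1,\qquad\hat\nu_j=1\ \mbox{on }\R\theta_j,\qquad\hat\nu_j(\xi)\le Ce^{-c(\eps_j|\theta_j\times\xi|)^{1/2}}.
\]
Define $b$ by
\[
\hat f_0-\hat b=\hat f_0\prod_{j=1}^N(1-\hat\nu_j).
\]
The right side vanishes on every line $\R\theta_j$, so the two far field patterns in (a) agree. By \eqref{axis}, $\sum\eps_j\le1/4$, and $b$ is supported in $\overline{B_{3/4}}$. Also,
\[
|\hat b|\le|\hat f_0|\min\Big\{1,\sum_j\hat\nu_j\Big\}.
\]

If $|\xi_3|<|\xi|/(2T)$, then $t_j\ge1/T$ gives
\[
|\theta_j\times\xi|\ge t_j|\xi|-|\xi_3|\ge t_j|\xi|/2.
\]
Hence $\eps_j|\theta_j\times\xi|\ge|\xi|/(8T)$ for all $j$. Together with \eqref{f0high}, this shows that $|\hat b(\xi)|\le CNe^{-c(|\xi|/T)^{1/2}}$ for every $\xi$. Thus $b$ is smooth, and by \eqref{f0low},
\[
\|b\|_{C^r}\le C\int(1+|\xi|)^r|\hat b|d\xi\le C\lambda^{r+3}2^{-\lambda}+CNT^{r+3}e^{-c(\lambda/T)^{1/2}}.
\]
This is at most $N^{-A}$ if $C_2$ is large, which proves (a).

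{\em Step 5. Proof of {\rm(b)}.} Let $d=\lceil\sqrt{2N}\rceil$. Since $(d+1)(d+2)/2>N$, some nonzero real homogeneous polynomial $q$ of degree $d$ vanishes on $\Theta$. Normalize it so that $q(\theta_*)=\max_{\bbS}|q|=1$ for some $\theta_*\in\bbS$.

Put $w(t)=t/\log^2(3+t)$. Since $\int_1^\infty w(t)t^{-2}dt<\infty$, Ingham's construction \cite{Ingham}, applied in each variable, gives $\Psi\in C_c^\infty(B_{1/2})$ with $\hat\Psi(0)=1$ and $|\hat\Psi(\xi)|\le Ce^{-2w(|\xi|)}$. Let $\Lambda=9d\log^2d$, and define $g\in C_c^\infty(B_{1/2})$ by
\[
\hat g(\xi)=q(\xi/\Lambda)\hat\Psi(\xi-\Lambda\theta_*).
\]
Then $\hat g$ vanishes on the lines $\R\theta_j$, and $\|g\|_1\ge\hat g(\Lambda\theta_*)=1$.

With $t=|\xi-\Lambda\theta_*|$ we have $|q(\xi/\Lambda)|\le(1+t/\Lambda)^d\le e^{w(t)}$ for large $N$. Indeed, for $t\le\Lambda^2$ we use $dt/\Lambda\le w(t)$, and for $t>\Lambda^2$ we use $d\le\sqrt t$. Hence $\|g\|_{C^r}\le C\Lambda^r$. Take $\bJ_1=\bp\chi_{B_{1/2}}$ and $\bJ_2=\bJ_1+c\Lambda^{-r}g\bp$.
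\end{proof}

Theorems \ref{upper} and \ref{lower} together answer {\bf IP1}.

\begin{corollary}
Let $\mathcal E_N$ be the infimum, over all sets of $N$ directions, of the supremum of $\|\bJ_1-\bJ_2\|_1$ over pairs in $\mathcal J$ with equal data at these directions. For large $N$,
\[
cN^{-\gamma}(\log N)^{-4\gamma}\le\mathcal E_N\le CN^{-\gamma}.
\]
If $r\ge2s$, the same bounds hold with $|D_1\triangle D_2|$ in place of $\|\bJ_1-\bJ_2\|_1$.
\end{corollary}

\begin{remark}
We comment on the scope of the lower bound.
\begin{itemize}
\item Exact equality in {\rm(a)} uses the faint background $b$. Without it, the two homogeneous sources have data which differ by at most $CN^{-A}$ in $L^2(0,\infty)$. So even for homogeneous sources, \eqref{main} fails with any exponent larger than $s$, whatever power of $N$ multiplies $\Delta_N$. We do not prove this lower bound for exact data with $b=0$, and we do not know whether the logarithms are needed.
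\item The placement matters. A single product Gauss grid with $N$ nodes and even $L$ satisfies $|\theta\cdot e|\ge cN^{-1/2}$ for its polar axis $e$. Apply \eqref{f0low} and \eqref{f0high} with $T=C\sqrt N$. They show that this grid cannot distinguish, at the noise level $N^{-A}$, two bodies whose symmetric difference has volume $c(N^{1/2}\log^2N)^{-s}$.
\end{itemize}
\end{remark}

\section{Reconstruction for IP2 and phase retrieval for IP3}\label{sec-scheme}
Let $\bJ=\bp\chi_D$, where $\bp$ is known and $D$ is open with $\overline D\subset B_1$. We search in the convex set $\mathcal B$ of all measurable functions $\rho:\R^3\to[0,1]$ which vanish outside $B_1$. For $\rho\in\mathcal B$ put
\[
f=\rho-\chi_D,\qquad Q=\int|f(x)|\dist(x,\pa D)dx.
\]
Note that $f\le0$ in $D$ and $f\ge0$ outside. If $\pa D$ is Lipschitz, its $h$-neighborhood has volume at most $Ch$ in $B_1$. Since $|f|\le1$, choosing $h=\|f\|_1/(2C)$ gives
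\begin{equation}\label{Q}
\|f\|_1^2\le CQ.
\end{equation}

\begin{theorem}\label{convex}
Let $D$ be locally the subgraph of a $C^s$ function, where now $s\ge1$. If $k_{max}\ge N$, then for every $\rho\in\mathcal B$,
\[
\|\rho-\chi_D\|_1\le C\big(N^{-s}+(N\delta)^{1/2}\big),\qquad\delta=\Delta_N(\bp\rho-\bp\chi_D),
\]
where $C$ depends only on $D,\bp,s$ and $k_{min}$.
\end{theorem}

\begin{proof}
We may assume that $N$ is large. The subgraph property persists under small changes of the axis. So we can cover $\pa D$ by finitely many cylinders $Z'\subset Z$ as in section \ref{sec-upper}, with $e_m\cdot\bp\ne0$, graph functions $u$ and nonnegative cutoffs $\psi\eta$.

Choose $F_0\in C_c^\infty(\R^3)$ which is nonpositive in $D$, nonnegative outside $D$, and of modulus one on $\overline{B_1}\setminus\bigcup Z'$. Put
\[
F=F_0+\sum_Z\eta(z)\psi(y)(z-u(y)),
\]
each term being written in its own frame. All terms have the same sign, so $fF\ge\frac12|f|\dist(\cdot,\pa D)$.

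Apply Theorem \ref{key}(a) and \eqref{jackson} to $F_0$. Apply \eqref{keyineq} with $t=s$ to the products $(z\eta)\psi$ and $\eta(\psi u)$. We obtain
\[
Q\le2\int fF\le C(N\delta+N^{-s}\|f\|_1).
\]
The result follows from \eqref{Q}.
\end{proof}

This justifies the following scheme, which involves neither $s$ nor a regularization parameter.

\medskip
{\bf Support Reconstruction Scheme:}
\begin{itemize}{\em
\item (1). Collect data $\bE^\infty_\eps(\theta,k)$ for $\theta\in\Theta_N$ and $k\in K$, where $k_{max}\ge N$.
\item (2). Minimize $\max_{\theta\in\Theta_N}\|\bE^\infty(\theta,\cdot\,;\bp\rho)-\bE^\infty_\eps(\theta,\cdot)\|_{L^2(K)}$ over $\rho\in\mathcal B$.
\item (3). Output the set $\widetilde D=\{\rho>1/2\}$.}
\end{itemize}
\medskip

The functional is convex and continuous on $L^2$, and $\mathcal B$ is weakly compact, so a minimizer exists. If the error in each direction is at most $\eps$ in $L^2(K)$, every minimizer has $\delta\le2\eps$. Therefore
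\[
|\widetilde D\triangle D|\le2\|\rho-\chi_D\|_1\le C\big(N^{-s}+(N\eps)^{1/2}\big).
\]

For a fixed curved source, no special design is needed.

\begin{theorem}\label{random}
Let $D$ be convex, with positive Gauss curvature and boundary of class $C^s$, $s>2$. Let $0<\sigma<s$, and let $\theta_1,\theta_2,\dots$ be independent and uniform on $\bbS$. Almost surely, for all large $N$, every $\rho\in\mathcal B$ with
\[
\bE^\infty(\theta_j,k;\bp\rho)=\bE^\infty(\theta_j,k;\bp\chi_D),\qquad j\le N,\quad k\in K,
\]
satisfies $\|\rho-\chi_D\|_1\le N^{-\sigma}$.
\end{theorem}

\begin{proof}
Choose $2<s'<s$, $5/2<\alpha<s'+1/2$ and $1/2<\beta<1$ with $\alpha-\beta>\sigma$. Put $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. For measures $\nu=\phi\,dS$ with $\phi\in L^2(\pa D)$, write
\[
\|\nu\|_{(t)}^2=\int\langle\xi\rangle^{-2t}|\hat\nu(\xi)|^2d\xi,\qquad U(\nu)=\|\nu\|^2_{(\alpha-1/2)}.
\]
The trace theorem gives $\|\nu\|_{(\beta)}\le C\|\phi\|_2$.

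{\em Step 1. Two deterministic bounds.} Let $\zeta_\lambda$ equal one near $\pa D$, be supported within $1/\lambda$ of it, and have derivatives of order $l$ bounded by $C_l\lambda^l$. Then
\[
\|\zeta_\lambda P_\lambda H\|_{H^\alpha}\le C\lambda^{\alpha-1/2-s'}\|H\|_{C^{s'}},
\]
by interpolation between integer orders. Summing over dyadic $\lambda$ gives
\begin{equation}\label{pair}
\Big|\int H\,d\nu\Big|\le C\|H\|_{C^{s'}}\|\nu\|_{(\alpha)}.
\end{equation}

A plane at a small depth $h$ in $D$ cuts $\pa D$ in a curve of length $O(\sqrt h)$, at an angle at least $c\sqrt h$. So the area of a plane section of $D$ is Lipschitz in the offset, uniformly in the normal. The support of $\zeta_\lambda$ lies between homothetic copies of $D$ with ratios $1\pm C/\lambda$ when $\lambda$ is large. Hence every plane meets it in area at most $C/\lambda$.

For $g\in L^2(\R)$ with spectrum in $[-\lambda,\lambda]$, it follows that
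\[
\|\zeta_\lambda(x)g(\theta\cdot x)\|_{H^{\alpha-1/2}}\le C\lambda^{\alpha-1}\|g\|_2.
\]
By duality, $\int_{-\lambda}^\lambda|\hat\nu(k\theta)|^2dk\le C\lambda^{2\alpha-2}U(\nu)$. Therefore
\begin{equation}\label{Tbound}
T_\theta(\nu):=\int_{-N}^N\langle k\rangle^{2-2\alpha}|\hat\nu(k\theta)|^2dk\le C(\log N)U(\nu).
\end{equation}

{\em Step 2. Concentration.} We use the matrix Chernoff inequality \cite{Tropp}. If $X_1,\dots,X_N$ are independent Hermitian $d\times d$ matrices with mean $I$ and $0\le X_j\le RI$, then $N^{-1}\sum X_j\ge I/2$ except with probability at most $de^{-N/(8R)}$.

Replace $e^{-ik\theta\cdot x}$ in the definition of $T_\theta$ by its Taylor polynomial of degree $6N$. The remainder is exponentially small on $B_1$, with any fixed number of derivatives. So the new form $\widetilde T_\theta$ differs from $T_\theta$ by at most $N^{-2}U$ for large $N$. It depends only on the moments of $\nu$ of order at most $6N$. We regard it as a form on the corresponding quotient space, of dimension $O(N^3)$, and give this space the quotient norm of $U^{1/2}$.

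Put $\kappa=N^{-1}\log^3N$. Apply the inequality to the forms $\widetilde T_{\theta_j}+\kappa U$, in a basis orthonormal for their mean. By \eqref{Tbound} we can take $R=1+C\kappa^{-1}\log N$, so the exceptional probabilities are summable. Almost surely, for all large $N$ and all $\nu$,
\[
\mathbb E\,T_\theta(\nu)\le2\max_{j\le N}T_{\theta_j}(\nu)+2\kappa U(\nu).
\]
Polar coordinates give $2\pi\mathbb E\,T_\theta(\nu)\ge\|\nu\|_{(\alpha)}^2-N^{-1}U(\nu)$. Splitting frequencies at a small multiple of $1/\kappa$ gives
\[
C\kappa U(\nu)\le\tfrac12\|\nu\|^2_{(\alpha)}+C'\kappa^{2(\alpha-\beta)}\|\nu\|^2_{(\beta)}.
\]
Combining these estimates, we find
\begin{equation}\label{rand}
\|\nu\|_{(\alpha)}\le C\max_{j\le N}T_{\theta_j}(\nu)^{1/2}+C\kappa^{\alpha-\beta}\|\phi\|_2.
\end{equation}

{\em Step 3. Conclusion.} Almost surely no $\theta_j$ is parallel to $\bp$, so equality of the data means $\hat f=0$ on $\R\theta_j$ for $j\le N$. Let $\nu=\phi\,dS$ be the image of $f\,dx$ under radial projection onto $\pa D$ from an interior point. The argument for \eqref{Q}, applied on each ray, gives $\|\phi\|_2^2\le CQ$.

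The projection moves $x$ by at most $C\dist(x,\pa D)$, so $|\hat\nu(k\theta_j)|\le C|k|Q$. Since $\alpha>5/2$, we have $T_{\theta_j}(\nu)\le CQ^2$. Thus \eqref{rand} yields
\[
\|\nu\|_{(\alpha)}\le CQ+C\kappa^{\alpha-\beta}Q^{1/2}.
\]

Let $G\in C^s$ be a defining function of $D$ with $|G|\ge c\dist(\cdot,\pa D)$ on $B_1$. Given $\eps>0$, write $G=\Pi+H$ on $B_1$, where $\Pi$ is a polynomial and $\|H\|_{C^{s'}}\le\eps$. Almost surely, for large $N$, no nonzero homogeneous polynomial of degree at most $\deg\Pi$ vanishes at all of $\theta_1,\dots,\theta_N$. The Taylor expansion of $\hat f$ then shows that $\int f\Pi=0$. By \eqref{pair},
\[
cQ\le\int fG=\int fH\le\Big|\int H\,d\nu\Big|+C\eps Q\le C\eps\big(Q+\kappa^{\alpha-\beta}Q^{1/2}\big).
\]
For a fixed small $\eps$ this gives $Q^{1/2}\le C\kappa^{\alpha-\beta}$. Now use \eqref{Q} and $\alpha-\beta>\sigma$.
\end{proof}

Finally, {\bf IP3} reduces to the phased problem by the reference dipole technique of Ji and Liu \cite{JL}. Let $(\theta,\mathbf l,\mathbf m)$ be orthonormal with $\mathbf m=\theta\times\mathbf l$. A magnetic dipole at $z_0$ with polarization $\mathbf l$ and strength $\tau$ adds $\tau\zeta\mathbf m$ to the far field pattern, where $\zeta=ike^{-ik\theta\cdot z_0}$. The intensities $I_\tau=|\mathbf m\cdot\bE^\infty+\tau\zeta|^2$ for $\tau\in\{0,1,i\}$ satisfy
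\[
2\overline\zeta\,\mathbf m\cdot\bE^\infty=(I_1-I_0-k^2)+i(I_i-I_0-k^2).
\]
Two orthogonal choices of $\mathbf m$ give $\bE^\infty$, and $|\zeta|\ge k_{min}$. Hence Theorems \ref{upper} and \ref{convex} hold with $\Delta_N$ replaced by the largest $L^2(K)$ difference of these intensities, and Theorem \ref{random} holds for equal intensities. Equal phased data give equal intensities, so Theorem \ref{lower} also applies. The optimal exponent for these phaseless data is therefore again $\gamma$.

\end{document}
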